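# Copying at Every Precision: From Four-Bit Attention to the Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that copies repeated text must address its input by position, using numbers that may be far too short to store a position. Guo, Huang, Yang and Li (2026) showed that two layers with value/output (VO) rotations copy every string of length at most $N$ with $O(\log\log N)$-bit precision and $O(\log N/\log\log N)$ width. We show that the precision need not grow with $N$, and we determine the optimal width at every precision. For all $p\ge4$, the least width that suffices with $p$ bits is $\Theta(1+\log N/p)$, both for VO rotations and for query/key RoPE. Two layers attain this bound, and $N^{1-\eta}$ layers cannot improve its order for any fixed $\eta>0$. In particular, an attention-only RoPE model copies and terminates correctly with every operation rounded to four-bit floating point, in any summation order. RoPE also matches the resources of Guo et al. using their prime periods, which answers a question they left open. With unrestricted feed-forward maps we obtain a sharp constant: when $p\to\infty$ and $p=o(\log N)$, the least query dimension at subpolynomial depth and width is $(1+o(1))\log_2N/p$.

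## 1 Introduction

Language models often have to reproduce part of their context exactly. When short substrings are distinct, a transformer can do so by finding the earlier occurrence of the text it has just produced (Jelassi et al., 2024). Repetition defeats this strategy, and frontier models make many errors on repetitive inputs (Wen et al., 2026; Guo et al., 2026).

At one step of the task, the model sees

$$
\langle\mathrm{BoS}\rangle,\ s_1,\ldots,s_L,\ \langle\mathrm{EoI}\rangle,\ \langle\mathrm{Copy}\rangle,\ s_1,\ldots,s_k .
$$

It must return $s_{k+1}$, or the end marker $\langle\mathrm{EoS}\rangle$ once $k=L$. Guo et al. solve this for all $L\le N$ by *position hashing*. Their first layer uses VO rotations to record the distance to a delimiter modulo many small primes. Their second layer adds one cosine score per prime.

Their precision grows with $N$ for two reasons. Larger primes have closer phases, and the rounding errors of the individual scores add up. A different choice of periods removes the first problem but leaves the second: a wrong position may be exposed by a single period, while every period contributes error. Is growing precision necessary, and how much width does each bit save?

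We show that four bits suffice at every horizon, and that width and precision trade inversely. The low-precision constructions make each period contribute *exactly zero* at the correct position and a nonpositive amount elsewhere. Errors then cannot accumulate, however many periods there are.

### 1.1 Our Contributions

We work in the horizon-uniform framework of Guo et al., in which one model must handle all source lengths up to $N$. The table compares two-layer constructions for a fixed vocabulary.

| Result | Rotations | Precision | Width |
|---|---|---|---|
| Wen et al. (2026) | RoPE | not stated; parameter norm $\mathrm{poly}(N)$ | $O(1)$ |
| Guo et al. (2026) | VO | $O(\log\log N)$ | $O(\log N/\log\log N)$ |
| Theorem 3.7 | RoPE or VO | $4$ | $O(\log N)$ |
| Corollary 3.8 | RoPE or VO | any $p\ge4$ | $\Theta(1+\log N/p)$ |

**Copying at every precision.** Above an absolute constant number of bits, attention-only models of width $O(1+\log N/p)$ copy without overflow (Theorem 3.6). The resource bounds of Guo et al. are the case $p=\Theta(\log\log N)$. A second construction works in the four-bit format E2M1 under every summation order (Theorem 3.7).

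**Rotating queries and keys is enough.** Guo et al. ask whether a score-side mechanism with the same residues can reach similar precision and depth. Theorem 3.6 gives one with two layers, the same primes, and the same orders of precision and width.

**A matching obstruction.** The tradeoff is optimal up to depth $N^{1-\eta}$, even with arbitrary feed-forward maps and absolute position embeddings (Theorem 3.4). For the query dimension, the leading constant of this lower bound is attained (Theorem 3.9).

## 2 Related Work

The closest work is Guo et al. (2026). We use their task, execution model, anchor selection and readout. RoPE is due to Su et al. (2021), and VO rotation to Su (2025). Wen et al. (2026, Theorem 3.2) construct a two-layer RoPE model of constant dimension and parameter norm $\rho$ that copies binary strings up to length of order $\rho^2/\log\rho$. The constant-width end of our tradeoff is a finite-precision counterpart of that result. They also rule out one-layer models with shift-invariant encodings. Our one-layer bound allows absolute positions.

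Several papers study positional addressing at low precision. Z. Li et al. (2024) compare exact binary position codes at constant precision, using interleaved constant coordinates and saturation in the inner product. Our matching rule is close in spirit, but it must tolerate approximate phases and avoid overflow. Brösamle and Eckstein (2026) recover binary positions from RoPE with power-of-two periods, using growing depth and precision. Svete et al. (2026) show that precision can substitute for width in padded transformers.

Jerad et al. (2026) and X. Li et al. (2026) study the languages recognized with RoPE at fixed precision. The latter use heads that test which half circle contains a phase, and they use four orthogonal directions. The first layer of our four-bit model builds on both ideas. We also use two classical devices: rounding by adding and subtracting a large constant (see Rump et al., 2008), and obtaining products from second differences of a smooth nonlinearity (Lin et al., 2017).

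Our lower bound adapts familiar counting arguments. Jelassi et al. (2024) count the states of recurrent models, and Meyer et al. (2026) count the outputs of transformers. Partial attention sums serve as messages or prefix summaries in Sanford et al. (2023), Chakrabarti et al. (2026) and Altabaa et al. (2026). We tabulate such sums over all possible queries.

## 3 Theoretical Framework

This section states the results and outlines the arguments. Complete proofs are in Appendix A. Logarithms are in base $2$.

### 3.1 Horizon-Uniform Copying

Fix a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$. Let $\Gamma$ consist of $\mathcal V$ and the four special tokens.

**Definition 3.1 (Horizon-uniform copying; Guo et al., 2026).** A model *solves* $\mathrm{Copy}_{\le N}$ if, for every $L\le N$ and $s\in\mathcal V^L$, greedy decoding from $\langle\mathrm{BoS}\rangle,s,\langle\mathrm{EoI}\rangle,\langle\mathrm{Copy}\rangle$ produces $s,\langle\mathrm{EoS}\rangle$.

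Positions start at $0$, so $\langle\mathrm{EoI}\rangle$ is at position $b:=L+1$. The *decoding positions* are $t=b+1,\ldots,2b$. The *target* of $t$ is $j^\star:=t-b$. It holds the next source token, or $\langle\mathrm{EoI}\rangle$ at the last step. Every $0\le j\le t$ satisfies

$$
|j-j^\star|\le N+1. \tag{1}
$$

**Finite precision.** The format $\mathcal F(p_e,m)$ has $p=1+p_e+m$ bits, of which $m$ are mantissa bits. With $E:=2^{p_e-1}$, its normal exponents run from $2-E$ to $E-1$, and underflow is gradual. These are the formats used by Guo et al. We also use the four-bit format E2M1 (Open Compute Project, 2023):

$$
\mathrm{FP4}=\{0,\pm\tfrac12,\pm1,\pm\tfrac32,\pm2,\pm3,\pm4,\pm6\}.
$$

The map $\mathsf{fl}$ rounds to the nearest element, with ties to even, and so clips numbers outside the range. An execution is *overflow-free* if it never clips.

Parameters lie in the format, and every product, sum, quotient and exponential is rounded. A head computes logits $e_{t,j}$ for $j\le t$ and weights $w_j=\mathsf{fl}(\exp(e_{t,j}-\max_i e_{t,i}))$. It accumulates $\sum_jw_j\mathbf v_j$ and $\sum_jw_j$, then divides. It will not matter whether the subtraction is rounded.

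Sums run from left to right unless stated otherwise. A general *summation rule* evaluates each sum along an arbitrary binary tree, rounding at the root and at any subset of the other nodes.

Let $R(\alpha)$ be the planar rotation by $\alpha$, and let $\mathbf u(\alpha)=(\cos\alpha,\sin\alpha)$. Their entrywise roundings are $\widehat R(\alpha)$ and $\widehat{\mathbf u}(\alpha)$.

**Definition 3.2 (Rotary classes).** Both classes consist of causal transformers with token embeddings, linear projections, dot-product logits, residual connections, position-wise feed-forward maps and a linear readout. Each head may assign frequencies to some disjoint coordinate pairs, leaving its other coordinates unrotated.

- In $\mathcal T_{\mathrm{RoPE}}$, a query or key pair of frequency $\theta$ at position $t$ is multiplied by $\widehat R(\theta t)$.
- In $\mathcal T_{\mathrm{VO}}$, a value pair at position $j$ is multiplied by $\widehat R(-\theta j)$, and the corresponding output pair at position $t$ by $\widehat R(\theta t)$.

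There is no other positional input. A model is *attention-only* if its feed-forward maps are zero.

The *width* $d$ is the maximum of the residual dimension and, over the layers, the total query dimension and the total value dimension. The *query dimension* $d_q\le d$ is the largest dimension of a single head's query.

### 3.2 Lower Bound for Position-Wise Encodings

**Definition 3.3 (Position-wise class).** The class $\mathcal T_{\mathrm{PW}}$ keeps the softmax computation above and allows the following maps to be arbitrary.

- The initial state at $t$ is a function of $t$ and its token.
- Queries, keys and values at $t$ are functions of $t$ and its current state, with $p$-bit entries.
- A logit is a $p$-bit function of the query and the key.
- The updated state at $t$ is a function of $t$, its current state and its head outputs.
- The prediction is a function of the final state.

This class contains both rotary classes and permits absolute position embeddings.

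**Theorem 3.4 (Width–precision lower bound).** *If a model in $\mathcal T_{\mathrm{PW}}$ of depth $D$ solves $\mathrm{Copy}_{\le N}$, then*

$$
N\le 3Ddp\,2^{p(d_q+1)}. \tag{2}
$$

*Consequently $dp\ge\frac14\log\frac{N}{3D}$. If $D=1$, then also $d\ge N/(6|\Gamma|p\,2^p)$.*

**Proof idea.** Later positions read the source only through their queries. We record the source's contribution to the softmax for every possible query and every possible maximum logit. This table determines the entire continuation, so it must distinguish all sources.

**Scope.** The argument also applies to random sources and to exact accumulation (Remark A.3). It does not cover logit biases that depend directly on the distance $t-j$.

### 3.3 Upper Bound via Rounded Position Hashing

**Definition 3.5 (Separating frequencies).** A list $\theta_1,\ldots,\theta_H$ is *$(N,B)$-separating* if, for each integer $1\le n\le N+1$, some $h$ satisfies $\operatorname{dist}(n\theta_h,2\pi\mathbb Z)\ge\pi/B$.

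Prime periods, geometric periods and the usual geometric RoPE frequencies all give examples (Lemma A.4).

Call $\mathcal F(p_e,m)$ *balanced* if $4m\le E\le2^{m-1}$. Such a format has $p\le2m+1$. Taking $m=\lfloor p/2\rfloor$ gives one for every sufficiently large $p$.

**Theorem 3.6 (Copying with separating frequencies).** *There is an absolute constant $m_0$ with the following property. Fix a balanced format with $m\ge m_0$, a horizon $N\ge1$, and an $(N,2^{m/6})$-separating list of $H$ frequencies. Each of $\mathcal T_{\mathrm{VO}}$ and $\mathcal T_{\mathrm{RoPE}}$ contains a two-layer attention-only model with these frequencies and width at most $48H+2|\Gamma|$ that solves $\mathrm{Copy}_{\le N}$ without overflow. If $H\le2^{m/7}$, the model can be chosen to be correct under every summation rule.*

*In particular:*

1. *Geometric periods give width $O(1+\log N/p)$.*
2. *The shortest initial list of primes with product above $N+1$, used as periods, gives precision $O(\log\log N)$ and width $O(\log N/\log\log N)$ under every summation rule.*

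**Proof sketch.** For each $h$, Layer 2 compares approximations to $\mathbf u(\theta_hj^\star)$ and $\mathbf u(\theta_hj)$. After each comparison, two constant coordinates add and subtract a large number. This rounds the running score to a coarse grid. At the target, the score returns to exactly zero after every comparison. Once a mismatch has made it negative, monotonicity of rounding keeps it negative.

VO heads supply the two phase vectors directly. With RoPE, Layer 1 instead computes $\mathbf u(-\theta_hb)$, which the query rotation in Layer 2 turns into $\mathbf u(\theta_hj^\star)$. It does so with heads that divide their attention between $\langle\mathrm{BoS}\rangle$ and $\langle\mathrm{EoI}\rangle$. Summing over four query directions cancels the linear and cubic terms of the softmax. The remaining quadratic term depends on $b$ but not on $t$.

### 3.4 Four-Bit Copying and Optimal Resources

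We have not optimized $m_0$. A separate construction handles very small formats.

**Theorem 3.7 (Four bits suffice).** *For every $N\ge1$, there is a two-layer attention-only model in $\mathcal T_{\mathrm{RoPE}}$, of width at most $24\lceil\log(N+2)\rceil+2|\Gamma|$, that solves $\mathrm{Copy}_{\le N}$ in $\mathrm{FP4}$ under every summation rule. Only its first layer uses rotations. The same holds in $\mathcal T_{\mathrm{VO}}$ if one ReLU sublayer is allowed.*

*The RoPE construction also works in every $\mathcal F(p_e,3)$ with $p_e\ge4$, including the eight-bit format $\mathcal F(4,3)$. In these formats its left-to-right execution is overflow-free.*

**Proof sketch.** With periods $2,4,8,\ldots$, any two distinct offsets have opposite phases at some period. Layer 1 tests each phase against four directions. Layer 2 penalizes a key if it passes a test whose opposite is passed by the query. Rounding never makes the inner product of two planar unit vectors positive when it was nonpositive, so the target receives no penalty.

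**Corollary 3.8 (Optimal width).** *Fix $\eta\in(0,1)$ and either rotary class. Uniformly over $p\ge4$ and $2\le D\le N^{1-\eta}$, the least width of a model with at most $p$ bits and at most $D$ layers that solves $\mathrm{Copy}_{\le N}$ is*

$$
\Theta\!\left(1+\frac{\log N}{p}\right).
$$

The last result allows an arbitrary position-wise feed-forward map, as the formal model of Guo et al. does. We do not bound the size of that map.

**Theorem 3.9 (Sharp query dimension).** *For $p\ge10$ and $N\ge2$, a two-layer $p$-bit model in $\mathcal T_{\mathrm{RoPE}}$ of width $O(\log N)$ solves $\mathrm{Copy}_{\le N}$ without overflow and has*

$$
d_q\le3+\frac{\log(2N+3)}{p-9}.
$$

*Hence, if $p\to\infty$ and $p=o(\log N)$, the optimal query dimension among models with $Dd=N^{o(1)}$ is $(1+o(1))\log N/p$.*

**Proof sketch.** We store addresses in the exponent fields of the keys, using digit strings with a common sum. Every wrong address exceeds the target in some digit, and that coordinate alone outweighs the target's whole score.

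## 4 Conclusion

Copying under arbitrary repetition costs $\Theta(\log N)$ in the product of width and precision. Two layers achieve this throughout the range from four bits to constant width, with rotations on either the value side or the score side.

These results concern representation, and they do not explain the training advantage of VO observed by Guo et al. We also leave open whether the optimal width can be attained under every summation rule when $p\to\infty$ and $p=o(\log\log N)$.

## A Proofs for Section 3

**Proof dependencies.**

| Result | Ingredients |
|---|---|
| Theorem 3.4 | Query tables (Section A.2) |
| Theorem 3.6 | Separation (Lemma A.4), fingerprints (Lemmas A.5 and A.6), matching (Lemma A.7) |
| Theorem 3.7 | Rounded correlations (Lemma A.8), direction tests (Lemma A.9) |
| Corollary 3.8 | Theorems 3.4, 3.6 and 3.7 |
| Theorem 3.9 | Theorem 3.4 and Lemma A.9 |

### A.1 Finite-Precision Primitives

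The map $\mathsf{fl}$ is nondecreasing and odd, and it fixes representable numbers. In $\mathcal F(p_e,m)$, write $\varepsilon=2^{-m}$. Then

$$
|\mathsf{fl}(x)-x|\le\varepsilon X\qquad\text{if } |x|\le X\text{ and }1\le X\le2^{E-1}. \tag{3}
$$

The least positive element is $2^{2-E-m}$, so $\mathsf{fl}(e^{-x})=0$ for $x\ge(E+m-1)\ln2$. Each construction below fixes a representable *gap* $K>0$ with $\mathsf{fl}(e^{-K})=0$.

**Fact A.1 (Rounded sums).**

1. *Under any summation rule, a sum with at most two nonzero terms equals its correctly rounded value. A sum of nonpositive terms is at most each term, and a sum of nonnegative terms is at least each term.*
2. *In $\mathcal F(p_e,m)$, suppose $X\ge1$, $n\varepsilon\le\frac12$ and $2nX\le2^{E-1}$. Any summation rule adds $n$ terms of magnitude at most $X$ with error at most $2n^2\varepsilon X$.*
3. *In $\mathcal F(p_e,m)$, let $W\ge1$ be a power of two with $2^{m+1}W\le2^{E-1}$. A left-to-right sum of any number of terms of magnitude at most $W$ is overflow-free, and all its partial sums have magnitude at most $2^{m+1}W$.*

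*Proof.* Part 1 follows from monotonicity and the exactness of adding zero. For part 2, induction with (3) bounds a subtree with $k$ leaves by $(1+\varepsilon)^kkX\le2nX$. Each of the at most $n-1$ roundings therefore costs at most $2n\varepsilon X$. For part 3, the spacing just above $2^{m+1}W$ is $2W$. Ties go to even, so $\mathsf{fl}(2^{m+1}W+W)=2^{m+1}W$. Monotonicity and oddness give the bound by induction. ∎

Every construction reserves two residual blocks of dimension $|\Gamma|$. The first holds the one-hot token and is never changed. Linear projections can read any representable token-dependent vector from it exactly, including a constant vector. Layer 1 writes to separate coordinates that are initially zero.

Layer 2 has a single head. Its value is the one-hot token, and its output goes to the second block. The readout sends each vocabulary token in that block to itself and sends $\langle\mathrm{EoI}\rangle$ to $\langle\mathrm{EoS}\rangle$.

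**Fact A.2 (Exact retrieval).** *If one logit exceeds all others by at least $K$, the attention average equals that position's value exactly, under any summation rule. If this happens at $j^\star$ in Layer 2 for every decoding position, the model solves $\mathrm{Copy}_{\le N}$.*

*Proof.* The winning weight is $1$ and all other weights round to $0$. The second claim follows by induction over decoding steps. ∎

### A.2 The Lower Bound

*Proof of Theorem 3.4.* Run the model on $\langle\mathrm{BoS}\rangle,s$ with $s\in\mathcal V^N$. By causality, this fixes all keys and values at positions $0,\ldots,N$. For each head and each possible query vector $\mathbf q$, record:

- the largest logit $\mu(\mathbf q)$ between $\mathbf q$ and these keys;
- for every float $\mu\ge\mu(\mathbf q)$, the numerator and denominator accumulated through position $N$ when $\mu$ is used as the maximum logit.

Call the resulting table the *summary* of $s$. A head with value dimension $d_v\ge1$ contributes at most

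$$
2^{pd_q}\bigl(p+2^p(d_v+1)p\bigr)\le3d_vp\,2^{p(d_q+1)}
$$

bits. The summary therefore has at most $S:=3Ddp\,2^{p(d_q+1)}$ bits.

We claim that the summary determines all tokens and states at positions $t>N$. Induct on $t$, and for each $t$ on the layer. The token at $t$ is a fixed delimiter or the preceding prediction, so its initial state is known. In each head, the query at $t$ and the keys and values at $N+1,\ldots,t$ are known by induction. Together with $\mu(\mathbf q)$, they determine the true maximum logit. Look up the accumulators for that maximum and continue the sums through $t$. This reproduces the head output exactly, and hence the next state.

Two sources with the same summary thus have the same continuation. Correct copying forces $2^S\ge|\mathcal V|^N\ge2^N$, which is (2). With $X=p(d+1)\le2dp$, it gives $N\le3DX2^X\le3D\,4^X$. Hence $dp\ge\frac14\log\frac N{3D}$.

Now let $D=1$. Put $n=\lceil N/2\rceil$ and fix $\sigma\in\mathcal V$. For $x\in\mathcal V^n$ and $0\le k<n$, pad $x$ with copies of $\sigma$ to a source of length $N-k\ge n$. After $k$ tokens have been copied, the current position is $N+2$ and the required prediction is $x_{k+1}$.

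Each head has at most $|\Gamma|$ possible queries at this position. The summary of positions $0,\ldots,n$ for these queries has at most $3|\Gamma|dp\,2^p$ bits and does not depend on $k$. The remaining keys and values depend only on their own positions and tokens, which are determined by $k$ and $x_1,\ldots,x_k$. So the summary determines $x_1,x_2,\ldots,x_n$ in turn, and $N/2\le3|\Gamma|dp\,2^p$. ∎

**Remark A.3.** The proof shows that at most $2^S$ strings of length $N$ are copied correctly. Success probability $2^{-N/2}$ on a uniformly random source therefore already requires $S\ge N/2$. If the softmax sums are accumulated exactly, record the histogram of the addends in place of each accumulator. This takes at most $2^p\lceil\log(N+2)\rceil$ bits per accumulator and still gives $dp=\Omega(\log N)$ for $D\le N^{1-\eta}$.

### A.3 Proofs for Rounded Position Hashing

**Lemma A.4 (Separating lists).** *Each of the following lists is $(N,B)$-separating.*

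1. *$\theta_h=2\pi/Q^h$ for an integer $Q\ge2$ with $Q^H>N+1$, and $B=Q$.*
2. *$\theta_h=2\pi/q_h$ for distinct primes with product above $N+1$, and $B=\max_hq_h$.*
3. *$\theta_h=\rho^{-(h-1)}$ for a real $\rho>1$ with $\rho^{H-1}\ge N+1$, and $B=\pi\rho$.*

*Proof.* Let $1\le n\le N+1$. In case 1, let $Q^{h-1}$ be the largest power of $Q$ dividing $n$. Then $h\le H$, and $n\theta_h$ is a nonzero multiple of $2\pi/Q$ modulo $2\pi$. In case 2, some $q_h$ does not divide $n$. In case 3, the least $h$ with $n\theta_h\le1$ satisfies $n\theta_h\ge1/\rho$. ∎

Fix a format and frequencies as in Theorem 3.6, and set

$$
K=2^m,\qquad A=2^{\lceil m/3\rceil}K,\qquad M=3\cdot2^{m-1}K,\qquad\lambda=2^{-\lceil m/4\rceil}.
$$

Since $E+m\le2^m$, the number $K$ is a valid gap. **All implied constants in the error bounds below are absolute.** In particular, they do not depend on $N$, $H$ or the frequencies. We choose $m_0$ large in terms of these constants alone.

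#### A.3.1 Layer-1 fingerprints

**Lemma A.5 (VO fingerprints).** *For each frequency $\theta$, two VO heads produce vectors $\mathbf f^0(t)$ and $\mathbf f^b(t)$, of norm at most $2$ at all positions, such that*

$$
\mathbf f^a(t)=\mathbf u(\theta(t-a))+O(\varepsilon)\qquad\text{for } a\in\{0,b\},\ t\ge a .
$$

*This holds under every summation rule.*

*Proof.* This is the anchor mechanism of Guo et al. Both heads have scalar query $1$ and value $\mathbf u(0)$ everywhere. In the first head, $\langle\mathrm{BoS}\rangle$ has key $-K$ and all other tokens have key $-2K$. The second head differs only in giving $\langle\mathrm{EoI}\rangle$ key $0$.

By Fact A.2, the first head selects position $0$. The second selects $b$ if it is visible, and $0$ otherwise. If $a$ is selected, the output is the computed product $\widehat R(\theta t)\widehat{\mathbf u}(-\theta a)$. This involves a bounded number of roundings of bounded numbers, so (3) gives the claim. ∎

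**Lemma A.6 (RoPE fingerprint of the source length).** *For each frequency $\theta$, sixteen RoPE heads of query dimension $3$ and value dimension $1$, followed by an output projection, produce a vector $\mathbf g(t)$, of norm at most $2$ at all positions, such that*

$$
\mathbf g(t)=\mathbf u(-\theta b)+O(\sqrt\varepsilon)\qquad\text{for } t\ge b .
$$

*This holds under every summation rule.*

*Proof.* Index the heads by $r,c\in\{0,1,2,3\}$. The first two coordinates have frequency $\theta$, and the third is unrotated. Before rotation, the query is $(\lambda\mathbf u(r\pi/2),1)$ at every position. The keys and values are as follows.

| Token | Key | Value |
|---|---|---|
| $\langle\mathrm{BoS}\rangle$ | $(\mathbf u(0),1)$ | $1$ |
| $\langle\mathrm{EoI}\rangle$ | $(\mathbf u(c\pi/2),0)$ | $0$ |
| any other | $(0,0,-2K)$ | $0$ |

Let $t\ge b$, and write $\omega_r=\theta t+r\pi/2$ and $\psi_c=\theta b+c\pi/2$. The logits of the two delimiters are

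$$
1+\lambda\cos\omega_r+O(\varepsilon)\qquad\text{and}\qquad\lambda\cos(\omega_r-\psi_c)+O(\varepsilon).
$$

All other logits equal $-2K$ and receive weight zero. With $F(x)=1/(1+e^{-x})$, the head output is therefore

$$
o_{r,c}=F(1+\lambda z_{r,c})+O(\varepsilon),
$$

where

$$
z_{r,c}=\cos\omega_r-\cos(\omega_r-\psi_c)=-2\sin(\psi_c/2)\sin(\omega_r-\psi_c/2).
$$

The four angles $\omega_r$ are spaced by $\pi/2$, so

$$
\sum_rz_{r,c}=\sum_rz_{r,c}^3=0,\qquad\sum_rz_{r,c}^2=4(1-\cos\psi_c).
$$

Let $G_c$ be the exact sum $\sum_ro_{r,c}$. Taylor's theorem and $\lambda^4\le\varepsilon$ give

$$
G_c=4F(1)+2F''(1)\lambda^2(1-\cos\psi_c)+O(\varepsilon).
$$

The constant $\kappa=-4F''(1)$ is positive, because $F''=F(1-F)(1-2F)$ and $F(1)>\frac12$. Hence

$$
(G_0-G_2,\ G_1-G_3)=\kappa\lambda^2\,\mathbf u(-\theta b)+O(\varepsilon).
$$

Let the output projection form these two signed sums with coefficients $\pm\mathsf{fl}(1/(\kappa\lambda^2))$. Each coordinate has eight nonzero terms of size $O(\lambda^{-2})$. By (3) and Fact A.1(2), the result is $\mathbf u(-\theta b)+O(\varepsilon\lambda^{-2})$, and $\varepsilon\lambda^{-2}=O(\sqrt\varepsilon)$.

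For $t<b$, all sixteen outputs equal $1$. The exact signed sums vanish, so $\mathbf g(t)=O(\sqrt\varepsilon)$. ∎

#### A.3.2 Layer-2 matching

Layer 1 contains the heads of Lemma A.5 or Lemma A.6 for every $\theta_h$. The Layer-2 head has $H$ consecutive blocks of four coordinates. As they enter the inner product, the query and key in block $h$ are

$$
(\mathbf x_h,\ M-A,\ -M)\qquad\text{and}\qquad(\mathbf y_{h,j},\ 1,\ 1). \tag{4}
$$

The floats in $[2^mK,2^{m+1}K]$ are exactly the multiples of $K$, and $M$ is the midpoint of this interval. In particular, $M$ and $M-A$ are representable.

In the VO model, Layer 2 is unrotated, and we set $\mathbf x_h=A\mathbf f_h^b(t)$ and $\mathbf y_{h,j}=\mathbf f_h^0(j)$. In the RoPE model, the first pair of block $h$ has frequency $\theta_h$. Its query and key before rotation are $A\mathbf g_h(t)$ and $\mathbf u(0)$.

Since $t-b=j^\star$, both models satisfy

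$$
\mathbf x_h=A\,\mathbf u(\theta_hj^\star)+O(A\sqrt\varepsilon),\qquad\mathbf y_{h,j}=\mathbf u(\theta_hj)+O(\sqrt\varepsilon) \tag{5}
$$

at every decoding position.

Put $\phi_h=\theta_h(j-j^\star)$. We have $1-\cos\phi\ge2\phi^2/\pi^2$ for $|\phi|\le\pi$. By (1) and separation, every visible $j\ne j^\star$ therefore has an index $h$ with

$$
A(1-\cos\phi_h)\ge2A\,2^{-m/3}\ge2K. \tag{6}
$$

**Lemma A.7 (Matching without accumulated error).** *At every decoding position, the left-to-right inner product of (4) equals $0$ for $j=j^\star$ and is at most $-K$ for every other visible $j$.*

*Proof.* Fix $j$. If the running sum enters block $h$ with value $S$, let $\Psi_h(S)$ be its value after the first two coordinates. Its value on leaving the block is

$$
\Phi_h(S)=\mathsf{fl}\Bigl(\mathsf{fl}\bigl(\Psi_h(S)+(M-A)\bigr)-M\Bigr).
$$

Both maps are nondecreasing in $S$.

For $S\in\{0,-K\}$, computing $\Psi_h(S)$ involves four roundings of numbers of size $O(A)$. By (3) and (5),

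$$
\Psi_h(S)+(M-A)=M+S-A(1-\cos\phi_h)+\xi, \tag{7}
$$

where $|\xi|=O(A\sqrt\varepsilon)=O(K2^{-m/6})$. For $m\ge m_0$ we have $|\xi|<K/2$. The floats near $M$ are spaced $K$ apart, which gives three conclusions.

- **(a)** If $\phi_h=0$ and $S=0$, then (7) rounds to $M$. Hence $\Phi_h(0)=0$.
- **(b)** For any $\phi_h$, (7) is less than $M+S+K/2$, so it rounds to at most $M+S$. Hence $\Phi_h(0)\le0$ and $\Phi_h(-K)\le-K$.
- **(c)** If $h$ satisfies (6) and $S=0$, then (7) is less than $M-K$. Hence $\Phi_h(0)\le-K$.

For $j=j^\star$, (a) shows that the sum is zero after every block. For $j\ne j^\star$, (b) and monotonicity show that it is nonpositive after every block. By (c) and monotonicity, it is at most $-K$ after a block satisfying (6). By (b) and monotonicity, it is at most $-K$ after all later blocks. ∎

The lemma also holds under the convention of Guo et al., where each block is evaluated separately and the block scores are then added. Those scores are the numbers $\Phi_h(0)$, so (a)–(c) and Fact A.1(1) apply.

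#### A.3.3 Copying and resource bounds

*Proof of Theorem 3.6.* Correctness follows from Lemma A.7 and Fact A.2.

The residual dimension is at most $4H+2|\Gamma|$. In Layer 1, the total query and value dimensions are at most $48H$. In Layer 2 they are $4H$ and $|\Gamma|$.

To exclude overflow, note that all numbers in Layer 1 are $O(K)$. At every position, the Layer-2 products have magnitude at most $2^{m+1}K=2^{2m+1}$. Fact A.1(3) bounds their partial sums by $2^{3m+2}$, independently of $H$. Logit differences are then at most $2^{3m+3}\le2^{E-1}$. The same fact bounds the softmax sums by $2^{m+1}$.

Suppose next that $H\le2^{m/7}$, and delete the two constant coordinates from each block. By (5) and Fact A.1(2), every summation rule computes the logit $A\sum_h\cos\phi_h$ with error

$$
O(HA\sqrt\varepsilon+H^2A\varepsilon)=O(K2^{-m/42}).
$$

This is less than $K/2$ for $m\ge m_0$. The ideal gap is at least $2K$ by (6), so Fact A.2 applies again.

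For item 1, use Lemma A.4(1) with $Q=2^{\lfloor m/6\rfloor}$ and

$$
H=\left\lceil\frac{\log(N+2)}{\lfloor m/6\rfloor}\right\rceil=O(1+\log N/p).
$$

For item 2, the prime number theorem gives $H=O(\log N/\log\log N)$ and $q_H=O(\log N)$. Use Lemma A.4(2) with $m=\max\{m_0,\lceil7\log q_H\rceil\}$, so that $H\le q_H\le2^{m/7}$. ∎

### A.4 Proofs for the Four-Bit Construction

In this subsection, the format is either $\mathrm{FP4}$ with $K=\frac32$, or $\mathcal F(p_e,3)$ with $p_e\ge4$ and $K=E$. Both gaps are valid, since $e^{-3/2}<\frac14$ and $E\ge(E+2)\ln2$ for $E\ge8$. In both cases $2K$, $4K$ and the entries of $4K\widehat{\mathbf u}(\alpha)$ are representable.

Let $C(\alpha,\beta)$ be the computed inner product of $4K\widehat{\mathbf u}(\alpha)$ and $\widehat{\mathbf u}(\beta)$.

**Lemma A.8 (Rounded correlations).**

1. *If $\cos(\alpha-\beta)\le0$, then $C(\alpha,\beta)\le0$.*
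2. *If $\cos(\alpha-\beta)\ge1/\sqrt2$, then $C(\alpha,\beta)\ge2K$.*

*Proof.* For part 1, write $u=\mathbf u(\alpha)$ and $w=\mathbf u(\beta)$. If both products $u_iw_i$ are nonpositive, so are their rounded versions. Otherwise, say $u_1w_1>0$. Then $u_2w_2<0$ and $|u_1||w_1|\le|u_2||w_2|$.

For unit vectors, the inequalities $|u_1|\le|w_2|$ and $|w_1|\le|u_2|$ are equivalent. They cannot both fail, so both hold. Since rounding is odd and monotone, they also hold for the rounded entries. The first rounded product is therefore no larger in magnitude than the second, which is nonpositive.

For part 2, first take $m=3$. Each table entry has error at most $1/32$, so each rounded vector has error below $0.045$. Their exact inner product exceeds $1/\sqrt2-0.09-0.045^2>0.61$. Each scaled product has rounding error at most $4K/32$. The sum thus exceeds $4K(0.61-1/16)>2K$, and it rounds to at least $2K$.

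In $\mathrm{FP4}$, the scaled products lie in $\{0,\pm\frac32,\pm3,\pm6\}$ and are exact. It suffices to prove $\langle\widehat{\mathbf u}(\alpha),\widehat{\mathbf u}(\beta)\rangle\ge\frac12$. Rounding commutes with sign changes and with swapping coordinates. We may therefore assume $0^\circ\le\alpha\le45^\circ$ and $|\beta-\alpha|\le45^\circ$.

On this range, $\widehat{\mathbf u}(\alpha)$ passes from $(1,0)$ to $(1,\frac12)$ at $\arcsin\frac14\in(14^\circ,15^\circ)$. It passes to $(\frac12,\frac12)$ at $\arccos\frac34\in(41^\circ,42^\circ)$. There are three cases.

- If $\widehat{\mathbf u}(\alpha)=(1,0)$, then $|\beta|<60^\circ$, so $\mathsf{fl}(\cos\beta)\ge\frac12$.
- If $\widehat{\mathbf u}(\alpha)\ne(1,0)$ and $\beta\ge0$, then both entries of $\widehat{\mathbf u}(\alpha)$ are at least $\frac12$. The entries of $\widehat{\mathbf u}(\beta)$ are nonnegative and sum to at least $1$.
- If $\widehat{\mathbf u}(\alpha)\ne(1,0)$ and $\beta<0$, then $\beta>-31^\circ$, so $\widehat{\mathbf u}(\beta)$ is $(1,0)$ or $(1,-\frac12)$. The former gives an inner product of at least $\frac12$. The latter forces $\beta<-14^\circ$, hence $\alpha<31^\circ$, and gives $\frac34$. ∎

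From now on, let $\theta_h=2\pi/2^h$ for $1\le h\le H$, and let $r$ range over $\mathbb Z/4\mathbb Z$.

**Lemma A.9 (Direction tests).** *Under every summation rule, a layer of $8H$ RoPE heads of query dimension $3$ produces features $\chi^a_{h,r}(t)\in[0,1]$, for $a\in\{0,b\}$, with the following properties for $t\ge a$.*

1. *If $\cos(\theta_h(t-a)+r\pi/2)\ge1/\sqrt2$, then $\chi^a_{h,r}(t)\ge1$.*
2. *If $\cos(\theta_h(t-a)+r\pi/2)\le0$ and $t\ge1$, then $\chi^a_{h,r}(t)=0$.*

*In $\mathrm{FP4}$, $2H$ VO heads followed by $8H$ ReLU units produce nonnegative features with the same two properties.*

*Proof.* The anchor token is $\langle\mathrm{BoS}\rangle$ for $a=0$ and $\langle\mathrm{EoI}\rangle$ for $a=b$. Use one RoPE head for each anchor token, each $h$ and each $r$. Its first two coordinates have frequency $\theta_h$. Before rotation, its query is $(4K\mathbf u(r\pi/2),K)$. The anchor has key $(1,0,0)$ and value $1$. All other tokens have key $(0,0,1)$ and value $0$.

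The anchor's logit is $C(\theta_ht+r\pi/2,\theta_ha)$, and every other logit equals $K$. The numerator lies in $[0,1]$ and the denominator is at least $1$, so the output lies in $[0,1]$. It is $0$ when $t<a$.

In case 1, Lemma A.8 shows that the anchor wins by at least $K$, so the output is $1$. In case 2, some other token is visible and beats the anchor by at least $K$, so the numerator is $0$.

For VO, use the heads of Lemma A.5 with the present $K$ and value $4K\mathbf u(0)$. Selecting position $a$ returns $4K\widehat{\mathbf u}(-\theta_ha)$ before the output rotation. The rows of $\widehat R(\theta_ht)$ are $\widehat{\mathbf u}(-\theta_ht)$ and $\widehat{\mathbf u}(\pi/2-\theta_ht)$. If the rotated output is $(f_1,f_2)$, then $f_1,-f_2,-f_1,f_2$ are the numbers

$$
C(-\theta_ha,\,-\theta_ht-r\pi/2),\qquad r=0,1,2,3.
$$

Apply ReLU to each and use Lemma A.8. ∎

We need one observation about these frequencies. If $0<|n-n'|<2^H$, write $|n-n'|$ as $2^{h-1}$ times an odd number. Then $h\le H$ and $\theta_hn'\equiv\theta_hn+\pi\pmod{2\pi}$. Every angle is within $\pi/4$ of an axis direction, so some $r$ satisfies

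$$
\cos(\theta_hn+r\pi/2)=-\cos(\theta_hn'+r\pi/2)\ge1/\sqrt2. \tag{8}
$$

*Proof of Theorem 3.7.* Take $H=\lceil\log(N+2)\rceil$ and the first layer of Lemma A.9. Layer 2 is unrotated and has one coordinate for each pair $(h,r)$. Its query and key entries are

$$
\mathsf{fl}\bigl(-K\chi^b_{h,r+2}(t)\bigr)\qquad\text{and}\qquad\chi^0_{h,r}(j).
$$

All products are nonpositive. Fix a decoding position $t$.

For $j=j^\star\ge1$, the cosines governing the two features are negatives of each other. One of the features is zero by Lemma A.9(2). Every product vanishes, so the logit is $0$.

For $j\ne j^\star$, inequality (1) lets us apply (8) with $n=j$ and $n'=j^\star$. In the resulting coordinate both features are at least $1$, so the product is at most $-K$. By Fact A.1(1), the logit is at most $-K$ under every summation rule. Fact A.2 now gives correctness.

The residual dimension is at most $12H+2|\Gamma|$. The total query and value dimensions of each layer are at most $\max\{24H,|\Gamma|\}$.

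Finally, consider left-to-right execution of the RoPE model in $\mathcal F(p_e,3)$. Layer-1 logits have magnitude at most $8K$. By Fact A.1(3), Layer-2 logits lie in $[-16K,0]$ and softmax sums are at most $16$. All logit differences are therefore at most $16K=2^{p_e+3}\le2^{E-1}$, and no overflow occurs. ∎

### A.5 Optimal Width and Query Dimension

*Proof of Corollary 3.8.* For $p$ above an absolute constant, apply Theorem 3.6(1). For the remaining $p\ge4$, apply Theorem 3.7. The lower bound follows from Theorem 3.4, the inequality $N/D\ge N^\eta$, and $d\ge1$. ∎

*Proof of Theorem 3.9.* Use $\mathcal F(p-4,3)$, so that $K=E=2^{p-5}$. Take the RoPE layer of Lemma A.9 with $H=\lceil\log(2N+3)\rceil$.

The vector $\chi^0(j)$ determines $j\in\{0,\ldots,2N+2\}$. Indeed, for $j<j'$, equation (8) and Lemma A.9 give a feature that equals $1$ at $j$ and $0$ at $j'$, whatever the contexts. In the same way, $\chi^b(t)$ determines $t-b$ when $t\ge b$. This vector is zero exactly when $t<b$. A feed-forward map can therefore write any representable functions of $j$ and of $j^\star$ into fresh coordinates.

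Set

$$
G=2^{p-8},\qquad n=1+\left\lceil\frac{\log(2N+3)}{p-9}\right\rceil .
$$

The vectors in $\{0,\ldots,G-1\}^n$ have at most $nG$ different coordinate sums. Some sum is therefore shared by at least

$$
G^{n-1}/n\ge(G/2)^{n-1}\ge2N+3
$$

vectors. Assign distinct vectors $\nu(0),\ldots,\nu(2N+2)$ with this sum to the positions. For $j\ne j^\star$, some coordinate $i$ then has $\nu_i(j)>\nu_i(j^\star)$.

Layer 2 is unrotated, with query and key entries

$$
-K\,32^{-\nu_i(j^\star)}\qquad\text{and}\qquad32^{\nu_i(j)},\qquad1\le i\le n .
$$

For $t<b$, the query is set to zero.

Since $G=E/8$ and $p\ge10$, we have $32^{-(G-1)}\ge2^{2-E}$ and $16K\,32^{G-1}\le2^{E-1}$. All entries and products are thus represented exactly, and Fact A.1(3) excludes overflow.

At the target every product equals $-K$, so the logit is at least $-16K$ by Fact A.1(3). At any other position, all products are negative and one is at most $-32K$. That logit is at most $-32K$ by Fact A.1(1). Fact A.2 proves correctness. The query dimension is $\max\{3,n\}$ and the width is $O(\log N)$.

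For the matching lower bound, (2) gives

$$
d_q\ge\frac{\log N-\log(3Ddp)}{p}-1 .
$$

Under the stated assumptions, both bounds equal $(1+o(1))\log N/p$. ∎

### A.6 Implementation and Resource Conventions

The long periods in Theorems 3.6(1) and 3.7 do not require large tables or high-precision trigonometry. Each period is a power of two, say $2^i$, and the leading bits of the fractional part of $t/2^i$ form a window of the binary position counter.

For Theorem 3.6(1), keep $m$ of these bits. This changes each table entry by $O(\varepsilon)$, which the proofs already allow. One shared table with $2^m$ entries is enough.

For Theorem 3.7, keep three bits, so that each phase is rounded down to a multiple of $\pi/4$. This operation commutes with shifts by $\pi/2$. It also preserves the conditions $\alpha-\beta\in[-\pi/4,\pi/4]$ and $\alpha-\beta\in[\pi/2,3\pi/2]$ modulo $2\pi$, which are the two hypotheses of Lemma A.8. An eight-entry table therefore serves every head at every horizon.

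In both cases, the only positional state is a single counter of $O(\log N)$ bits, the same order as the total counter state of Guo et al.
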